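# How far can the phase transition of the 1-ANT be moved?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ant colony optimizer 1-ANT breaks down on LeadingOnes and BinVal when its evaporation factor $\rho$ falls below the order $1/(n\log n)$. We ask how far this phase transition can be moved by choosing the fitness function.

Consider the functions on $\{0,1\}^n$ that have at most $2^{n/2}$ optima and that the (1+1) EA optimizes in expected polynomial time from every starting point. We prove that on each of them the expected runtime of the 1-ANT is superpolynomial for $\rho=o(1/(n\log^2 n))$, and that using more ants does not change this. The bound is tight: a rounded version of LeadingOnes is optimized in expected polynomial time for all $\rho=\Omega(1/(n\log^2 n))$. On strictly monotone and on injective functions, the 1-ANT fails with high probability already for $\rho=o(1/(n\log n))$.

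The assumption on the (1+1) EA cannot be dropped. There is a function with $2^{n/2}$ optima on which the 1-ANT is efficient for an inverse polynomial $\rho$ and exponentially slow for $\rho\ge 1/3$. However, no function with at most $2^{n/2}$ optima gives polynomial expected runtimes both for some $\rho\ge1/3$ and for some $\rho\le n^{-1-\Omega(1)}$. The lower bounds for small $\rho$ rest on hypercontractive inequalities for the pheromone update.

*Keywords:* Ant colony optimization, Runtime analysis, Phase transition, Hypercontractivity

## 1. Introduction

Much of what is known about the runtime of randomized search heuristics comes from example functions. If the same behavior appears on several of them, one would like to know whether it is a property of the examples or of the algorithm. This paper studies such a case in ant colony optimization (ACO).

The 1-ANT was introduced by Neumann and Witt [1]. They showed that it coincides with the (1+1) EA if the evaporation factor $\rho$ is large, and that it is inefficient on OneMax if $\rho$ is small. Doerr and Johannsen [2] extended the negative result to all $\rho=o(1/(n\log n))$.

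The work closest to ours is by Doerr, Neumann, Sudholt and Witt [3]. For LeadingOnes and BinVal, they proved that the runtime is $2^{\Omega(\min\{n,1/(n\rho)\})}$ with high probability and at most $O(n^2)\cdot 2^{O(1/(n\rho))}$ in expectation. Both functions thus have a phase transition at the order $1/(n\log n)$. Their experiments suggest that the transition persists if several ants are used in each iteration.

Later work mostly turned to MAX–MIN ant systems, which update the pheromones in every iteration and have no such transition on these functions [4,5,6]. To our knowledge, all lower bounds for the 1-ANT with small $\rho$ concern individual examples. For mutation-based evolutionary algorithms, in contrast, there are lower bounds for all functions with a unique optimum (e.g., [7]).

The explanation offered in [3] is that the best-so-far fitness grows faster than the pheromones can follow. If so, a function that rewards progress less often should help the algorithm. This leads to our question: *how small can $\rho$ be if the fitness function is chosen to suit the 1-ANT, and can the transition be avoided altogether?*

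To exclude functions that are solved by random sampling, we call a function *admissible* if it has at most $2^{n/2}$ optima. Our results are as follows.

1. Let $f$ be admissible, and let the (1+1) EA optimize $f$ in expected polynomial time from every starting point. Then the expected runtime is superpolynomial for $\rho=o(1/(n\log^2n))$, for any number of ants (Theorem 1).
2. This is tight. If the value of LeadingOnes is revealed only in steps of $\lceil\log n\rceil$, the transition of the expected runtime moves to the order $1/(n\log^2n)$ (Theorem 2 and Corollary 1).
3. Plateaus are needed for this gain. The high-probability bound of [3] holds for all injective functions, all strictly monotone functions and all linear functions with nonzero weights (Theorem 3).
4. On an admissible function that is hard for the (1+1) EA, a small $\rho$ can be efficient (Theorem 4). Still, on every admissible function the expected runtime of the 1-ANT is $n^{\Omega(\log n)}$ at one of the two ends of the parameter range (Theorem 5).

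The earlier proofs follow individual bits or sums of pheromone values, which is not possible for an arbitrary function. We use instead that a pheromone update acts as a noise operator. Hypercontractive inequalities, which go back to Bonami [8] and, in reverse form, to Borell [9] (see also [10,11]), then limit what an update can learn about any set of solutions.

Section 2 defines the algorithm, and Section 3 studies its updates. Sections 4 and 5 contain the main lower and upper bound. Section 6 treats functions without large plateaus, and Section 7 drops the assumption on the (1+1) EA. Section 8 concludes. Three technical lemmas are proved in the Appendix.

## 2. The algorithm

We maximize $f\colon\{0,1\}^n\to\mathbb R$, where $n\ge3$, and write $\log$ for $\log_2$. Following [2] and [3, Section 3], we describe the pheromones by the *success probabilities* $p=(p_1,\dots,p_n)$. An ant samples from the product distribution $P_p$ that sets bit $i$ to 1 with probability $p_i$. For $0<\rho<1$ let
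$$\beta=\frac{1-\rho}{1-\rho+2n\rho},\qquad \delta=1-\beta,\qquad \Lambda=\min\{n,1/\delta\}.$$
Then $2n\rho/(1+2n\rho)\le\delta\le 2n\rho$, so $\delta=\Theta(\min\{1,n\rho\})$. Square brackets denote componentwise truncation to the interval from $1/n$ to $1-1/n$.

**Algorithm 1** ($\lambda$-ANT; the 1-ANT is the case $\lambda=1$).

1. Set $p:=(1/2,\dots,1/2)$ and $f^*:=-\infty$.
2. Draw $\lambda$ independent solutions from $P_p$. Let $x$ be the first one of maximal fitness.
3. If $f(x)\ge f^*$, *accept* $x$, that is, set $f^*:=f(x)$ and $p:=[\beta p+\delta x]$.
4. Go to (2).

The runtime $T$ is $\lambda$ times the number of iterations until an optimum is drawn.

The (1+1) EA flips each bit of its current solution independently with probability $1/n$ and keeps the result if it is not worse. Apart from the choice of the initial solution, this is the case $\lambda=\delta=1$. Let $W(f)$ be its expected runtime from a worst-case initial solution, and $\overline W(f)$ its expected runtime from a uniformly random one. Both count the initial evaluation. For $\rho\ge1/3$ we have $\beta\le 1/(n+1)$, so every update moves all $p_i$ to the bounds, and the 1-ANT has expected runtime $\overline W(f)$ [1].

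A *level set* is a set of the form $A(x)=\{y: f(y)\ge f(x)\}$. The level sets are nested. For a level set $A$, let $A^+$ be the next smaller one, or $\emptyset$ if $A$ is the set of optima. The *depth* of $A$ is $d(A)=\log(2^n/|A|)$. For admissible $f$ and $0<D\le n/2$, let $C(D)$ be the largest level set of depth at least $D$.

We denote the accepted solutions by $x_1,x_2,\dots$ and the sampling distribution after $s$ updates by $P_s$. After $s$ updates, a single ant finds an acceptable solution with probability
$$q_s=P_s(A(x_s)).$$
We set $A(x_0)=\{0,1\}^n$ and $q_0=1$. An update increases $|p_i-1/2|$ by at most $\delta/2$. Hence:

$$\text{during the first } \lfloor 1/(3\delta)\rfloor \text{ updates, } p\in[1/3,2/3]^n \text{ and no truncation occurs.}\tag{1}$$

## 3. On the effect of pheromone updates

An update moves all $n$ success probabilities, so it can change the probability of a single solution by a factor $2^{\Theta(\delta n)}$. The probability of a fixed large set is much more stable, whatever the structure of the set.

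**Lemma 1.** *Let $p\in[1/3,2/3]^n$, $\delta\le1/50$ and $L\ge1$. Let $S\subseteq\{0,1\}^n$ satisfy $P_p(S)\ge2^{-L}$. If $x$ is drawn from $P_p$, then with probability at least $1-2^{-9L}$,*
$$2^{-60\delta L}\le \frac{P_{\beta p+\delta x}(S)}{P_p(S)}\le 2^{60\delta L}.$$

**Proof.** Let $\mu=P_p(S)$ and $G(x)=P_{\beta p+\delta x}(S)$. Lemma 5 in the Appendix, applied to the indicator function of $S$, gives
$$E(G^{1/\delta})^{\delta}\le\mu^{1/(1+25\delta)}\le\mu^{1-25\delta}\le\mu\,2^{25\delta L}$$
and
$$E(G^{-1/\delta})^{-\delta}\ge\mu^{1/(1-25\delta)}\ge\mu^{1+50\delta}\ge\mu\,2^{-50\delta L}.$$
By Markov's inequality, the upper bound of the lemma fails with probability at most $2^{-35L}$, and the lower bound with probability at most $2^{-10L}$. □

The failure probability is far below $2^{-L}$. The lemma therefore remains useful if $x$ is conditioned on an event of probability $2^{-L}$, such as being accepted.

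The next lemma bounds the expected runtime by a sum over histories. A sequence $x_1,\dots,x_t$ of accepted solutions determines $P_0,\dots,P_t$ and $q_1,\dots,q_t$.

**Lemma 2.** *For all $\lambda,t\ge1$,*
$$E(T)\ge\sum_{x_1,\dots,x_t}\ \prod_{s=1}^t\frac{P_{s-1}(x_s)}{q_s}\,\bigl(1-P_{s-1}(A(x_s))\bigr)^{\lambda-1},$$
*where the sum ranges over all sequences of non-optimal solutions with $f(x_1)\le\dots\le f(x_t)$.*

**Proof.** After $s$ updates, let $R_s(x)$ be the probability that step 2 selects $x$, and let $Q_s$ be the probability that an iteration accepts. Then $Q_0=1$. The given history has probability $\prod_{s=1}^tR_{s-1}(x_s)/Q_{s-1}$, and it is followed by an expected wait of $1/Q_t$ iterations. So it contributes at least $\prod_{s=1}^t R_{s-1}(x_s)/Q_s$ to $E(T)$.

By a union bound, $Q_s\le\lambda q_s$. A solution $x$ is selected if one ant draws it and all others draw worse solutions. Hence $R_{s-1}(x)\ge\lambda P_{s-1}(x)(1-P_{s-1}(A(x)))^{\lambda-1}$. □

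## 4. A general lower bound

We need only one property of functions that are easy for the (1+1) EA: consecutive level sets cannot differ much in size.

**Lemma 3.** *If $A$ is a level set with $A^+\ne\emptyset$, then*
$$d(A^+)\le d(A)+\log(2W(f))\qquad\text{and}\qquad d(A^+)\le 2d(A)+\log(4\overline W(f)).$$

**Proof.** The function $f$ is constant on $B=A\setminus A^+$. Start the (1+1) EA uniformly in $B$. Its transition matrix restricted to $B$ is symmetric with row sums at most 1. By induction, at any time each point of $B$ is the current solution with probability at most $1/|B|$.

As mutation is symmetric, any given step leads from $B$ to $A^+$ with probability at most $\eta=|A^+|/|B|$. The expected runtime is therefore at least
$$1+\sum_{s\ge0}\max\{0,1-s\eta\}\ge1+\frac1{2\eta}\ge\frac{|A|}{2|A^+|}.$$
This proves the first claim. The second is trivial if $|A^+|>|A|/2$. Otherwise $|B|\ge|A|/2$, and it follows from $\overline W(f)\ge 2^{-n}|B|\cdot|A|/(2|A^+|)$. □

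The idea of the lower bound is as follows. A jump into a deep level set is unlikely, but the subsequent wait is correspondingly long. By Lemma 1, the update in between barely shortens this wait, so the two effects nearly cancel in Lemma 2. It then remains to count the routes through the level sets. We choose these sets far enough apart that $t$ updates cannot close the gaps between their probabilities.

**Lemma 4.** *Let $t,M\ge1$ be integers, let $g\ge6$ and $L>0$, and suppose that $\varepsilon:=120\delta L$ satisfies $t\varepsilon\le g/4$. Let*
$$A_1\supset A_1'\supseteq A_2\supset A_2'\supseteq\dots\supseteq A_M\supset A_M'$$
*be level sets with $d(A_1)\ge g+\log\lambda$, with $d(A_j')\ge d(A_j)+g$ for all $j$, and with $d(A'_M)\le L$. Then*
$$E(T)\ge\binom Mt\theta^t,\qquad\text{where }\theta=(1-3\cdot2^{-g/2})\,2^{-\varepsilon}.$$
*If $A_j'=A_j^+$ for all $j$, then $\binom Mt$ may be replaced by $\binom{M+t-1}{t}$.*

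**Proof.** The assumptions imply $Mg\le L$. Hence $g\le L$, $2M\le2^L$ and $t\delta\le1/480$. In particular, (1) covers the first $t$ updates, and $\delta\le 1/50$.

Call an update *calm* if it changes the probability of each of the $2M$ given sets by a factor between $2^{-\varepsilon}$ and $2^{\varepsilon}$. Suppose that the first $s<t$ updates were calm. Then each given set $S$ satisfies $|\log P_s(S)+d(S)|\le g/4$. Consequently,
$$P_s(S)\ge2^{-2L},\qquad P_s(A_j')\le2^{-g/2}P_s(A_j),\qquad \lambda P_s(A_1)\le2^{-g/2}.\tag{2}$$

Fix $j$, and apply Lemma 1 with $2L$ in place of $L$. The solutions whose update would not be calm have total $P_s$-probability at most
$$2M\,2^{-18L}\le2^{-17L}\le2^{-g/2}P_s(A_j).$$
By (2), the solutions $x\in A_j\setminus A_j'$ with a calm update therefore have total probability at least $(1-2\cdot2^{-g/2})P_s(A_j)$. If $x_{s+1}$ is one of them, then $A(x_{s+1})\subseteq A_j\subseteq A_1$, so
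$$q_{s+1}\le P_{s+1}(A_j)\le2^\varepsilon P_s(A_j)\qquad\text{and}\qquad\bigl(1-P_s(A(x_{s+1}))\bigr)^{\lambda-1}\ge1-2^{-g/2}.$$
Summing the $(s+1)$-st factor in Lemma 2 over these solutions thus gives at least $\theta$.

Now fix indices $j_1<\dots<j_t$. Every sequence with $x_s\in A_{j_s}\setminus A'_{j_s}$ for all $s$ occurs in Lemma 2. Keep only those whose updates are all calm, and sum over $x_t,x_{t-1},\dots,x_1$ in this order. The result is at least $\theta^t$. Different index sequences give disjoint sets of histories, which proves the first claim.

If $A_j'=A_j^+$, then $f$ is constant on $A_j\setminus A'_j$. The same argument then applies to all $j_1\le\dots\le j_t$. □

**Theorem 1.** *For every admissible $f$, every $\rho$ and every $\lambda\ge1$, the $\lambda$-ANT satisfies $E(T)\ge2^t$, where*
$$t=\left\lfloor\min\left\{\frac1{100\sqrt\delta},\ \frac{\Lambda}{2000\,(8+\log W(f))}\right\}\right\rfloor.$$

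If $W(f)$ is polynomial and $\rho=o(1/(n\log^2n))$, both terms of the minimum are $\omega(\log n)$, so the bound is superpolynomial.

**Proof.** Since $T\ge\lambda$, we may assume $t\ge1$ and $\lambda\le2^t$. Let
$$w=\log(2W(f)),\quad L=\Lambda/120,\quad \varepsilon=\delta\Lambda\le1,\quad g=6+4t\varepsilon,\quad M=8t.$$
The choice of $t$ ensures
$$t+(M+1)(g+w)\le36t^2\delta\Lambda+9t(w+7)\le0.0036\Lambda+0.0045\Lambda\le L\le n/2.\tag{3}$$

By Lemma 3, $d(C(D))\le D+w$ whenever $0<D\le n/2$. Put $A_1=C(g+t)$ and $A_j'=A_{j+1}=C(d(A_j)+g)$ for $1\le j\le M$. By induction and (3), these sets exist and satisfy $d(A_j)\le t+j(g+w)\le L$ for $j\le M+1$.

Lemma 4 applies with $\theta\ge\frac58\cdot\frac12>\frac14$. It yields
$$E(T)\ge\binom{8t}{t}4^{-t}\ge2^t.\qquad\square$$

## 5. An upper bound for rounded LeadingOnes

Divide the bits into $m=\lceil n/k\rceil$ consecutive blocks of length $k$, where the last block may be shorter. Let $\mathrm{Stair}_k(x)$ be the number of leading blocks that contain only ones. This is the Royal Staircase function of van Nimwegen and Crutchfield [12], up to an additive constant. Doerr and Kelley [13] analyzed the (1+1) EA on it precisely under the name BlockLeadingOnes. It has a unique optimum, and it arises from LeadingOnes, and also from BinVal, by merging adjacent fitness values.

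In [3], the cost of a small $\rho$ is traced to *free riders*. These are bits that join the leading ones by chance and then have to be rediscovered. The proof there bounds their cost according to their age and multiplies over all ages. We adopt this scheme. On $\mathrm{Stair}_k$, free riders matter only if they fill a whole block, and this divides the exponent by $k$.

**Theorem 2.** *Let $\log n\le k\le n$, and consider the 1-ANT on $\mathrm{Stair}_k$.*

*(a) $E(T)=O(n^2\delta^{-3}4^k e^{25/(k\delta)})$.*

*(b) With probability at least $1-1/n-4n2^{-k}/\delta$, we have $T=O(n^3\delta^{-3}4^k)$.*

*(c) $W(\mathrm{Stair}_k)=O(n^24^k)$.*

**Proof.** We first construct the accepted solutions from independent processes. For each bit $i$, define a *free process* as follows. Let $\tilde p_{i,0}=1/2$. For $t\ge1$, let $\tilde x_{i,t}$ equal 1 with probability $\tilde p_{i,t-1}$ and 0 otherwise, and let
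$$\tilde p_{i,t}=[\beta\tilde p_{i,t-1}+\delta\tilde x_{i,t}].$$
By symmetry, $E(\tilde p_{i,t})=1/2$. Let $F_{b,t}$ be the event that $\tilde x_{i,t}=1$ for all $i$ in block $b$, and put
$$\tau_0=1,\qquad\tau_b=\min\{t\ge\tau_{b-1}:F_{b,t}\text{ occurs}\}.$$

On block $b$, let $x_t$ copy the free processes for $t\le\tau_b$ and consist of ones for $t>\tau_b$. The fitness of $x_t$ is then the number of $b\ge1$ with $\tau_b\le t$. Conditioning a sample on acceptance sets the completed blocks to ones and does not affect the other bits. Hence $(x_t)$ is distributed as the sequence of accepted solutions. Given the free processes, the expected runtime is $1+\sum_{t=1}^{\tau_m-1}1/q_t$.

Next we bound the number of updates. Let $U=\lceil8n/\delta^2\rceil$. By Lemma 6 in the Appendix, $F_{b,s+U}$ has probability at least $4^{-k}$, conditional on any history up to time $s-1$. Since $\tau_{b-1}$ is independent of the free processes of block $b$,
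$$E(\tau_b-\tau_{b-1}+1)\le H:=(U+1)4^k.\tag{4}$$
This argument also holds for $\delta=1$ and an arbitrary first solution. In that case $q_t\ge(1-1/n)^{n-1}\ge1/e$ for $t<\tau_m$. The expected runtime is then at most $1+emH$, which proves (c).

We turn to the waiting times for general $\delta$. If $\tau_b=s\le t$, then block $b$ has *age* $a=t-s+1$ at time $t$. Its bit $i$ then has success probability
$$\min\{1-1/n,\ 1-(1-\tilde p_{i,s-1})\beta^a\}\ \ge\ (1-1/n)\bigl(1-(1-\tilde p_{i,s-1})\beta^a\bigr).$$
Let $K=\lceil(\ln n)/\delta\rceil$, and call the block *young* if $a\le K$. If $a>K$, its success probabilities equal $1-1/n$. For $b<m$ define
$$Y_b(s,a)=\mathbf 1\{F_{b,s}\}\prod_{i\in\text{block }b}\frac1{1-(1-\tilde p_{i,s-1})\beta^a}.$$

Given the free processes of block $b$ up to time $s-1$, this variable has expectation $\prod_i\psi(\tilde p_{i,s-1})$, where $\psi(z)=z/(1-(1-z)\beta^a)$. On $[0,1]$, the function $\psi$ is concave and at most 1. So the conditional expectation is at most 1. Moreover, Jensen's inequality gives, as in [3, Lemma 5],
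$$E(Y_b(s,a))\le\psi(1/2)^k=(2-\beta^a)^{-k}=:y_a.\tag{5}$$

Let $t<\tau_m$. If no block is young, then $1/q_t\le e$. Otherwise the young blocks form an interval $b,\dots,b+\ell$ with $b+\ell<m$, and their ages satisfy $K\ge a_0\ge\dots\ge a_\ell\ge1$. With $s=\tau_b$ we have $\tau_{b+j}=s+a_0-a_j$, and therefore
$$\frac1{q_t}\le e\cdot\mathbf 1\{\tau_{b-1}\le s\le\tau_b\}\prod_{j=0}^{\ell}Y_{b+j}(s+a_0-a_j,\,a_j).\tag{6}$$
As $t=s+a_0-1$, different times give different tuples $(b,s,\ell,a_0,\dots,a_\ell)$. We may thus bound the sum over all times with a young block by the sum of the right-hand side of (6) over all tuples.

Fix a tuple. The indicator in (6) depends only on the free processes of the blocks before $b$, and on those of block $b$ up to time $s-1$. Given these, the factor for $j=0$ has expectation at most 1. The other factors belong to distinct later blocks, so they are independent of each other and of the rest. By (5), the right-hand side of (6) has expectation at most
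$$e\,\Pr(\tau_{b-1}\le s\le\tau_b)\prod_{j=1}^{\ell}y_{a_j}.$$

By (4), the probabilities sum over $s$ to at most $H$. There are at most $mK$ choices of $b$ and $a_0$. Summing the product over all multisets $\{a_1,\dots,a_\ell\}$ of ages gives at most
$$\Pi:=\prod_{a=1}^K\frac1{1-y_a}\le e^{25/(k\delta)},$$
where the estimate is Lemma 7 in the Appendix. The times without a young block contribute at most $eE(\tau_m-1)\le emH$. Altogether,
$$E(T)\le1+emH(1+K\Pi).$$
Since $m\le 2n/k$ and $K\le2k/\delta$, we have $mK\le4n/\delta$, and (a) follows.

For (b), let $\mathcal G$ be the event that $\tau_b-\tau_{b-1}\ge K$ for all $2\le b<m$. For these $b$, each $F_{b,s}$ has probability $2^{-k}$ and is independent of $\tau_{b-1}$. So $\mathcal G$ fails with probability at most $mK2^{-k}\le 4n2^{-k}/\delta$.

On $\mathcal G$, only tuples with $\ell=0$ occur in (6). Hence
$$E(T\cdot\mathbf 1\{\mathcal G\})\le1+emH(1+K)=O(n^2\delta^{-3}4^k),$$
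and Markov's inequality completes the proof. □

Theorems 1 and 2 together answer our question.

**Corollary 1.** *(a) The expected runtime of the 1-ANT on $\mathrm{Stair}_{\lceil\log n\rceil}$ is polynomial for $\rho=\Omega(1/(n\log^2n))$. For $\rho=o(1/(n\log^2n))$, it is superpolynomial on this function and on every other admissible $f$ with polynomial $W(f)$.*

*(b) Let $n^{-2}\le\rho\le1/(n\log^2n)$, and let $T_f$ be the runtime of the 1-ANT on $f$. Then*
$$\min_{f\text{ admissible}}\ \max\{W(f),\,E(T_f)\}=2^{\Theta(1/\sqrt{n\rho})}.$$

**Proof.** Part (a) is immediate from the two theorems. In (b), we have $n\rho\le\delta\le2n\rho$ and $\Lambda=1/\delta$. The upper bound is Theorem 2 with $k=\lceil1/\sqrt{n\rho}\,\rceil$. For the lower bound, either $\log W(f)\ge1/\sqrt\delta$, or Theorem 1 gives $t=\Omega(1/\sqrt\delta)$. □

The restriction to expected runtimes is necessary. For every constant $c>0$, Theorem 2(b) with $k=\lceil(c+2)\log n\rceil$ gives a polynomial runtime with probability $1-O(1/n)$ whenever $\delta\ge n^{-c}$. In this range, a superpolynomial expectation on this function is caused by rare runs.

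## 6. A stronger bound without large plateaus

If a constant fraction of the accepted solutions are improvements, Lemma 1 gives a larger bound that holds with high probability. A function is *strictly monotone* if changing any 0 to a 1 always increases its value.

**Theorem 3.** *There is a constant $c>0$ with the following property. Let $f$ be injective, or strictly monotone, or linear with nonzero weights, or LeadingOnes. Then with probability $1-O(2^{-c\Lambda})$, the runtime of the 1-ANT on $f$ is at least $2^{c\Lambda}$.*

The cases of LeadingOnes and BinVal are the lower bounds of [3]. On none of these functions can the transition lie below the order $1/(n\log n)$.

**Proof.** We may assume that $\Lambda$, and hence $n$ and $1/\delta$, exceed a large constant. A linear function with nonzero weights becomes strictly monotone when suitable bits are complemented, and this does not affect the runtime. In all cases the optimum is unique. We claim that for all $p\in[1/3,2/3]^n$ and all level sets $A$,
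$$P_p(A)\ge2^{-n/24}\quad\Longrightarrow\quad P_p(A^+)\ge P_p(A)/24.\tag{7}$$

A single point has probability at most $(2/3)^n$. This proves (7) for injective $f$, and it shows that $A^+\neq\emptyset$ in all cases. For LeadingOnes, we then have $P_p(A^+)\ge P_p(A)/3$.

Let $f$ be strictly monotone. By Hoeffding's inequality, the points with fewer than $n/6$ zeros have total probability at most $e^{-n/18}\le P_p(A)/2$. Every other $x\in A$ has at least $n/6$ Hamming neighbors in $A^+$, each of probability at least $P_p(x)/2$. Each neighbor is counted at most $n$ times. This proves (7).

Let $L=\Lambda/10^5$, $t=\lceil400L\rceil$ and $\varepsilon=120\delta L\le0.0012$. Statement (1) covers the first $t$ updates. Let $\sigma$ be the first $s$ with $q_s<2^{-L}$, and consider some $s<\min\{\sigma,t\}$.

Let $A=A(x_s)$, and let $A'$ be the largest level set with $P_s(A')\le q_s/2$. It exists because $(2/3)^n\le q_s/2$. Applying (7) to the next larger level set gives $P_s(A')\ge q_s/48\ge2^{-2L}$. Call the next update a *halving* if $x_{s+1}\in A'$. This has conditional probability at least $1/48$.

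Call the update *bad* if $x_{s+1}$ is optimal, or if it increases the probability of $A$ or $A'$ by a factor larger than $2^\varepsilon$. By Lemma 1 with $2L$ in place of $L$, this has conditional probability at most
$$\frac{(2/3)^n+2\cdot2^{-18L}}{q_s}\le2^{-L}.$$
An update that is not bad satisfies $q_{s+1}\le2^\varepsilon q_s$. If it is also a halving, then $q_{s+1}\le2^{\varepsilon-1}q_s$.

Count all updates after the $\sigma$-th as halvings that are not bad. The number of halvings among the first $t$ updates then dominates a binomial variable with parameters $t$ and $1/48$. With probability at least $1-e^{-t/384}-t2^{-L}$, there are at least $t/96$ halvings and no bad update. In this event, $\sigma>t$ would imply $\log q_t\le\varepsilon t-t/96<-L$, a contradiction.

Hence $\sigma\le t$, and $x_\sigma$ is not optimal. The next $\lfloor 2^{L/2}\rfloor$ solutions are all rejected with probability at least $1-2^{-L/2}$. The total failure probability is $O(2^{-L/2})$. □

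## 7. Functions that are hard for the (1+1) EA

Theorem 1 is false without the dependence on $W(f)$. On a plateau, the success probabilities drift towards regions where fewer solutions are rejected. A related effect is known in population genetics as the neutral evolution of mutational robustness [14]. We use it to lead the 1-ANT across a plateau that covers almost half of the search space.

Let $n=2^{\nu+1}$. Write a solution as $(u,v)$, where both halves are indexed by $\{0,1\}^\nu$. Let $h(v)$ be the bitwise XOR of all indices $j$ with $v_j=1$. Define the three-valued function
$$\mathrm{Pointer}(u,v)=u_{h(v)}+\mathbf 1\{u=(1,\dots,1)\}.$$
It has $2^{n/2}$ optima and is therefore admissible.

**Theorem 4.** *The expected runtime of the 1-ANT on $\mathrm{Pointer}$ is at least $2^{n/2-4}$ for $\rho\ge1/3$. It is $O(n^3/\rho)$ for $\rho\le1/(16n^4)$.*

**Proof.** The level set $A=\{u_{h(v)}=1\}$ has depth 1, and $A^+$ has depth $n/2$. The first claim follows from the second inequality of Lemma 3.

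Now let $\rho\le1/(16n^4)$, so that $\delta\le1/(8n^3)$. All success probabilities lie between $1/n$ and $1-1/n$. We can therefore sample $v$ by drawing some $v'$ from a suitable product distribution and flipping each bit with probability $1/n$. Flipping exactly the bit with index $j\oplus h(v')$ gives $h(v)=j$. Hence, in every state,
$$w_j:=\Pr(h(v)=j)\ge\frac1n\Bigl(1-\frac1n\Bigr)^{n/2-1}\ge\frac1{2n}.$$

Let $p_j$ denote the success probability of $u_j$. A sample lies in $A$ with probability $q=\sum_jw_jp_j\ge1/n$. So $A$ is reached in expected time at most $n$. From then on, until an optimum is found, each update takes expected time at most $n$ and uses a sample conditioned on $A$. Such a sample satisfies
$$E(u_j\mid A)=p_j+\frac{p_j(1-p_j)w_j}{q}\ge p_j+\frac1{4n^2}.$$

Put $z_j=1-1/n-p_j\ge0$, $Z=\sum_jz_j$ and $\Phi=\sum_jz_j^2$. Before truncation, an update replaces $z_j$ by $z_j-\delta(u_j-p_j)$. Truncation does not increase the square of this value. The new value $\Phi'$ thus satisfies
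$$E(\Phi')\le\Phi-\frac{\delta Z}{2n^2}+\frac{n\delta^2}2\le\Phi-\frac{\delta Z}{2n^2}+\frac{\delta}{16n^2}.\tag{8}$$

Consider the potential that equals $1+\Phi$ until an optimum is found, and 0 afterwards. If $Z\ge1/4$, then by (8) it decreases in expectation by at least $\delta/(16n^2)$. If $Z<1/4$, the next accepted solution is optimal with probability at least
$$\prod_jp_j\ge1-\sum_j(1-p_j)=\frac12-Z>\frac14.$$
The expected decrease is then at least $1/4-\delta/(16n^2)\ge\delta/(16n^2)$.

The potential is at most $1+n/2$. By additive drift [15], the expected number of updates is at most $(1+n/2)\cdot16n^2/\delta$. Hence $E(T)=O(n^4/\delta)=O(n^3/\rho)$. □

Thus some admissible functions require a large evaporation factor, and others require a small one. Our last theorem shows that none tolerates both. It concerns only the 1-ANT with its usual initialization.

**Theorem 5.** *Let $0<\alpha\le1$ be constant. On every admissible $f$, the expected runtime of the 1-ANT is $n^{\Omega(\log n)}$ for all $\rho\ge1/3$, or it is $n^{\Omega(\log n)}$ for all $\rho\le n^{-1-\alpha}$.*

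**Proof.** Let $n$ be large and $g=\log^2n$. If $\overline W(f)>2^g$, the first alternative holds. Otherwise, Lemma 3 gives
$$d(A^+)\le2d(A)+g+2\tag{9}$$
whenever $A^+\neq\emptyset$.

Let $\rho\le n^{-1-\alpha}$ and $L=n^{\alpha/2}$. In Lemma 4, every $t\le n^{\alpha/3}$ then satisfies $t\varepsilon=o(1)$ and $\theta^t=1-o(1)$. Call a level set $A$ *wide* if $A^+\ne\emptyset$ and $d(A^+)\ge d(A)+g$. Consider the disjoint intervals $[D,4D)$ with $D=4^ig^3$, $i\ge0$ and $9D\le L$. There are $\Theta(\log n)$ of them.

First suppose that one interval $[D,4D)$ contains the depth of no wide set. Put
$$M=\lfloor D/(2g)\rfloor,\qquad A_1=C(D),\qquad A_j'=A_{j+1}=C(d(A_j)+g)\quad(1\le j\le M).$$
By (9), $d(A_1)\le3D$. We claim that $d(A_j)\le3D+2g(j-1)$ for all $j\le M+1$. If this holds for some $j\le M$, then the level set preceding $A_{j+1}$ has its depth in $[d(A_j),d(A_j)+g)\subseteq[D,4D)$. It is not wide, so $d(A_{j+1})<d(A_j)+2g$. This proves the claim, and in particular $d(A_M')\le 4D\le L$. Lemma 4 with $t=\lceil g\rceil\le M/2$ gives
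$$E(T)\ge(1-o(1))\,2^t\ge(1-o(1))\,n^{\log n}.$$

Otherwise, choose one wide set for each of the $M=\Theta(\log n)$ intervals. Call these sets $A_1\supset\dots\supset A_M$, and put $A_j'=A_j^+$. By (9) and the condition $9D\le L$, we have $d(A_M')\le L$. The second part of Lemma 4 with $t=\lfloor n^{\alpha/3}\rfloor$ gives
$$E(T)\ge(1-o(1))\binom{M+t-1}{M-1}\ge(1-o(1))\Bigl(\frac tM\Bigr)^{M-1}=n^{\Omega(\log n)}.\qquad\square$$

## 8. Conclusions

The breakdown of the 1-ANT for small evaporation factors occurs, in expectation, on every admissible function that the (1+1) EA solves efficiently from all starting points. Withholding fitness information can postpone it from the order $1/(n\log n)$ to the order $1/(n\log^2n)$. Within this class of functions, neither another fitness function nor more ants can postpone it further.

Some questions remain. Corollary 1(b) determines the best value of the larger of two runtimes, but not their full trade-off. In particular, if $W(f)$ must be polynomial and $n^{-2}\le\rho\le1/(n\log^2n)$, our bounds place the best exponent of the expected runtime between $\Omega(1/\sqrt\delta)$ and $O(1/(\delta\log n))$. We also do not know whether $W$ can be replaced by $\overline W$ in Theorem 1, or whether the quasi-polynomial bound of Theorem 5 is tight.

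## Appendix

For $p\in[1/3,2/3]^n$ and $\varphi\colon\{0,1\}^n\to[0,\infty)$, let $(N\varphi)(x)$ be the expectation of $\varphi$ under $P_{\beta p+\delta x}$. This is the usual noise operator with correlation $\delta$. For $r\ne0$, write $\|\varphi\|_r=E(\varphi^r)^{1/r}$, where the expectation refers to $P_p$.

Inequalities of the following type, and their proof by induction on $n$, are classical [8–11]. We give a proof for the parameters needed here.

**Lemma 5.** *If $\delta\le1/50$ and $\varphi$ is not identically zero, then*
$$\|N\varphi\|_{1/\delta}\le\|\varphi\|_{1+25\delta}\qquad\text{and}\qquad\|N\varphi\|_{-1/\delta}\ge\|\varphi\|_{1-25\delta}.$$

**Proof.** By continuity we may assume $\varphi>0$. We begin with a single bit. After scaling, $\varphi(x)=1+u(x-p)$, where $|u|\le3$ and $\varphi\le3$. Then $N\varphi(x)=1+z$ with $z=\delta u(x-p)$.

Since $|z|\le1/2$, we have $e^{z-z^2}\le1+z\le e^z$. Hoeffding's lemma gives $E(e^{\pm u(x-p)})\le e^{u^2/8}$. Hence
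$$\ln\|N\varphi\|_{1/\delta}\le\frac{\delta u^2}8,\qquad\ln\|N\varphi\|_{-1/\delta}\ge-\delta u^2\Bigl(\frac18+\delta\Bigr)\ge-\frac{\delta u^2}4.\tag{10}$$

Let $r=1\pm25\delta\in[1/2,3/2]$. By Taylor's theorem,
$$\varphi^r=1+r(\varphi-1)+\tfrac12r(r-1)\zeta^{r-2}(\varphi-1)^2$$
for some $\zeta=\zeta(x)\in(0,3]$. Here $\zeta^{r-2}\ge1/9$, and $E((\varphi-1)^2)\ge2u^2/9$. Therefore
$$\frac{E(\varphi^r)-1}{r(r-1)}\ge\frac{u^2}{81}.$$
Using $\ln(1+y)\ge y/2$ for $0\le y\le1$, and $\ln(1-y)\le-y$, we obtain
$$\ln\|\varphi\|_{1+25\delta}\ge\frac{25\delta u^2}{162}\ge\frac{\delta u^2}8,\qquad\ln\|\varphi\|_{1-25\delta}\le-\frac{25\delta u^2}{81}\le-\frac{\delta u^2}4.$$
Together with (10), this proves both claims for one bit.

For several bits, write $x=(x',x'')$, where $x'$ is the first bit. Then $N=N'N''$, where $N'$ and $N''$ act on $x'$ and $x''$. For $a=1/\delta$ and $r=1+25\delta$,
$$\|N\varphi\|_a\le\bigl\|\,\|N''\varphi\|_{r,x'}\bigr\|_{a,x''}\le\bigl\|\,\|N''\varphi\|_{a,x''}\bigr\|_{r,x'}\le\|\varphi\|_r.$$
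The first step is the one-bit case. The second is Minkowski's inequality with exponent $a/r\ge1$, applied to $(N''\varphi)^r$. The third is the induction hypothesis.

For $a=-1/\delta$ and $r=1-25\delta$, all three steps hold in the opposite direction. The second now uses the reverse Minkowski inequality, as $a/r<0$. □

The next lemma is a mixing estimate for a bit without selection. Couplings were used for this purpose in ACO by Sudholt [16].

**Lemma 6.** *Let $0<\delta\le1$ and $U=\lceil8n/\delta^2\rceil$. A free process started at any value between $1/n$ and $1-1/n$ has expected value at least $1/4$ after $U$ steps.*

**Proof.** Couple the processes for all starting values by applying the maps $z\mapsto[\beta z+\delta\,\mathbf 1\{V_t\le z\}]$, where the $V_t$ are independent and uniform in $[0,1]$. These maps are non-decreasing. Let $\sigma$ be the first time at which the copy started at $1/n$ reaches $1-1/n$. From then on, all copies agree.

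Let $Z_t$ be the value of this lowest copy for $t<\sigma$, and let $Z_\sigma\le1$ be its value at time $\sigma$ before truncation. Truncation at $1/n$ only increases the value. So for $t<\sigma$,
$$E(Z_{t+1}^2\mid Z_t)\ge Z_t^2+\delta^2Z_t(1-Z_t)\ge Z_t^2+\frac{\delta^2}{2n}.$$
Optional stopping gives $E(\sigma)\le2n/\delta^2$, and hence $\Pr(\sigma>U)\le1/4$. The copy started at $1/2$ always has expectation $1/2$. At time $U$, the expectation of any other copy differs from this by at most $1/4$. □

**Lemma 7.** *If $k\ge\log n$, $K=\lceil(\ln n)/\delta\rceil$ and $y_a=(2-\beta^a)^{-k}$, then*
$$\prod_{a=1}^K\frac1{1-y_a}\le e^{25/(k\delta)}.$$

**Proof.** If $a\delta\le1$, then $2-\beta^a\ge2-e^{-a\delta}\ge1+a\delta/2\ge e^{a\delta/3}$. These factors contribute to the logarithm of the product at most
$$\int_0^\infty-\ln\bigl(1-e^{-k\delta z/3}\bigr)\,dz=\frac{\pi^2}{2k\delta}\le\frac5{k\delta}.$$

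If $a\delta>1$, then $y_a\le(2/3)^k$ and $-\ln(1-y_a)\le3y_a$. We have $K\le2k/\delta$ and $k^2(2/3)^k\le10/3$. So the remaining factors contribute at most $6k(2/3)^k/\delta\le20/(k\delta)$. □
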